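# SCOUT: Near-Optimal Memory–Regret Trade-offs for Satellite Topology Reconfiguration with One Spare Terminal

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for configuring a network of $n$ satellites keep one number for every pair of satellites. We show that near-linear memory suffices, at the price of a small slack. We consider degree caps bounded by a constant and additive link rewards in $[-1,1]$ chosen by an oblivious adversary. Memory is the state carried between rounds.

If each satellite may exceed its cap by one link, the best expected regret achievable over $T$ rounds with $S$ bits, against topologies that change $P$ links in total, is

$$\min\Big\{nT,\ n^{3/2}\sqrt{(n+P)T/S}\Big\}$$

up to polylogarithmic factors, for $n\,\mathrm{polylog}(nT)\le S\le n^2$. It is attained by **Satellite Connection Optimization Under Tight memory (SCOUT)**. With two extra links per satellite, near-linear memory suffices to keep the network connected in every round, with static regret $\tilde O(n^3\sqrt T)$ against connected topologies. With no extra links, it gives static regret $\varepsilon nT+\tilde O(n^3\sqrt T)$ for any fixed $\varepsilon>0$. These last two results follow from a theorem for arbitrary matroids.

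## 1 Introduction

A satellite has few communication terminals and many possible partners, and the value of each link changes as the constellation moves. Norberto, Ferreira and Soares [1, 2] treat the choice of links as an online learning problem. Their ASTRA method [1] updates a Laplacian matrix and has regret guarantees that assume nothing about orbital spacing. Among its limitations they list the quadratic space that satellites need for these matrices.

This cost does not come only from their representation. Follow the Perturbed Leader [3] and Component Hedge [4] also keep a statistic for each candidate link. A link that is useless now may belong to the best topology in hindsight, so it is unclear which statistics can be forgotten. Yet the topology itself has only $O(n)$ links. We ask whether a learner can compete with the best topology using little more memory than it takes to write one down.

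**Contributions.** For constant degree caps and oblivious additive rewards, we:

- **Obtain no regret in near-linear memory with one spare terminal** (Theorem 3.4). Each satellite needs to store only polylogarithmically many bits and to measure polylogarithmically many links per round. The output is a graph, so no thresholding is needed.
- **Prove a matching lower bound** (Theorem 3.5). The dependence on $n$, $T$, memory and path length is optimal up to logarithms. This holds even for learners that see all rewards and have any constant number of spare terminals.
- **Learn any matroid in memory near-linear in its rank** (Theorem 3.6). The result allows bounded cardinality constraints, which are met fractionally up to a small additive slack. It yields connected topologies with two spare terminals, and approximate no-regret with none (Corollary 3.7).

## 2 Related Work and Background

**Learning with bounded memory.** Srinivas, Woodruff, Xu and Zhou [5] proved memory lower bounds for prediction with $N$ experts. Peng and Zhang [6] obtained sublinear regret in sublinear memory. The closest result to ours is by Peng and Rubinstein [7], who achieve regret $\tilde O(\sqrt{NT/S})$ against an oblivious adversary, down to polylogarithmic memory.

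If every topology is treated as an expert, that bound is useful only for exponentially large $T$. If every satellite runs its own copy, many satellites may select the same partner. Correcting this by feedback makes each copy face an adaptive adversary, against which polynomial memory is necessary [7]. We therefore arrange the learners so that each influences only later ones. Lemma 3.2 gives a short proof of the bound of [7] in expectation, extended to switching comparators. Its static case is theirs.

**Techniques that we build on.** Sampling experts and keeping those that perform well comes from [5, 6, 7]. Using a short-horizon learner to shrink the range of losses comes from [6]. Stacking experts algorithms to imitate a greedy procedure is due to Streeter and Golovin [8]. We also use exponential congestion prices [9], learners that lose almost nothing to a designated baseline [10], dyadic restarts [11], and iterated rounding [12, 13]. The lower bound adapts Shamir's hide-and-seek argument [14] to many hidden coordinates.

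## 3 SCOUT: Satellite Connection Optimization Under Tight memory

We state the model, introduce the subroutine that decides which links to remember, and then present the guarantees.

### 3.1 Topology reconfiguration with bounded memory

The satellites are $1,\dots,n$, and satellite $v$ has an integer cap $1\le b_v\le d$, where $d$ is a constant. Rewards $r_t(e)\in[-1,1]$, for all pairs $e$ and rounds $t\le T$, are fixed in advance. We assume $n,T\ge2$ and write $r(G)=\sum_{e\in G}r(e)$.

In round $t$ the learner outputs a simple graph $G_t$, reads rewards of that round, and updates its state. It knows $t$ and the problem description, and may toss fresh coins. Its *memory* is the number of bits of state carried to the next round. It uses $j$ *spare terminals* if always $\deg_{G_t}(v)\le b_v+j$.

A comparator is a sequence of graphs $G_t^*$, fixed in advance, that respects the caps. Its path length and the regret against it are

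$$P=\sum_{t<T}|G_t^*\triangle G_{t+1}^*|,\qquad \mathrm{Regret}_T=\sum_{t\le T}\big(r_t(G_t^*)-r_t(G_t)\big).$$

Static regret is the case $P=0$. The notation $\tilde O$ hides polylogarithmic factors in the problem size and $T$. Their constants and exponents may depend on $d$ and on other parameters declared fixed.

**Remark.** The loss in [1] is $\frac12\|(X-P^{\rm vis})\odot U\|_F^2-\mathrm{Tr}(\Lambda\odot X)$, where $P^{\rm vis}$ encodes visibility. Suppose $U$ has zero diagonal and $X$ is the Laplacian of a graph $G$. Then this loss is a constant minus $r(G)$, with

$$r(uv)=\Lambda_{uu}+\Lambda_{vv}-\tfrac12U_{uv}^2(1+2P^{\rm vis}_{uv})-\tfrac12U_{vu}^2(1+2P^{\rm vis}_{vu}).$$

After scaling, it fits our model. Rewards can be negative, so a spare terminal gives no automatic gain.

### 3.2 Deciding what to remember

Consider $N$ items and $Q$ steps, with integer gains $g_\tau(e)\in[0,M]$. A *watchlist* holds a few items and charges them rent.

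> **Algorithm 1: Watchlist with batch size $s\le N$**
>
> There are $J=1+\lceil\log_2(QM)\rceil$ slots, initially empty. Slot $j\in\{0,\dots,J-1\}$ has rent $\rho_j=2^j/Q$. At step $\tau$:
>
> 1. Let $j$ be the first empty slot. Fill it with a uniformly random set of $s$ items, each with credit zero.
> 2. Output the set $H_\tau$ of items in slots $0,\dots,j$.
> 3. For each $i\le j$ and each item $e$ in slot $i$, add $g_\tau(e)-\rho_i$ to its credit. Remove it from the slot if its credit is at most zero.

The last slot has rent at least $M$, so it is empty at the start of every step. The watchlist uses $O(sJ\log(2NQM))$ bits and reads only gains of items in $H_\tau$.

**Lemma 3.1.** *Fix the gains and a partition of the steps into $m$ intervals. Let $\Gamma=\sum_\tau\max_{e\in H_\tau}g_\tau(e)$. There is a random set $X$ of steps such that every sequence $(e_\tau)$ that is constant on each interval satisfies*

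$$\sum_{\tau\notin X}g_\tau(e_\tau)\le1+2J\Gamma .$$

*Moreover $\mathbb E|X|\le mJN/s$. If $m=s=1$, then $\Pr(|X|>Ja)\le Je^{-a/N}$ for every integer $a\ge 1$.*

The proof is in Appendix A. A watchlist captures only a logarithmic fraction of the available gain. We apply it repeatedly, each time to the gain over the learner built so far, and the regret then decreases geometrically. Appendix B uses this to prove the next two lemmas. A comparator has $m$ *pieces* if it is constant on each of $m$ intervals that partition the horizon.

**Lemma 3.2.** *For $N$ experts with oblivious rewards in $[-1,1]$ and an integer $1\le s\le N$, there is a learner that uses $\tilde O(s)$ bits and reads $\tilde O(s)$ rewards per round. For every $m$, its expected regret against any comparator with $m$ pieces is $\tilde O(\sqrt{mNT/s})$.*

**Lemma 3.3.** *Suppose the learner and the comparator choose sets of at most $d$ out of at most $n$ items, with oblivious additive rewards in $[-3,3]$. For any integer $1\le s\le n$, the guarantees of Lemma 3.2 hold with $N=n$.*

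### 3.3 Topologies with one spare terminal

Satellite $u$ *owns* the links $uv$ with $v>u$. Set

$$\beta=\frac{\log(1+\frac1{6d})}{2d+1},\qquad L=\Big\lceil\frac{6\log T}{\beta}\Big\rceil,\qquad \varphi(q)=\frac1\beta\log\big(1+e^{\beta(q-L/6)}\big).$$

Each satellite $u$ runs $L$ independent learners from Lemma 3.3 on the links it owns. We index them by $(\ell,u)$.

> **Algorithm 2: SCOUT, round $t$**
>
> 1. Set $q_v=0$ for all $v$.
> 2. For $\ell=1,\dots,L$:
>    - For $u=1,\dots,n$: give each link $uv$ owned by $u$ the price $\pi_t^\ell(uv)=\varphi'(q_u+d)+\varphi'(q_v+d)$. Learner $(\ell,u)$ proposes at most $d$ links. For each of them, increase $q$ by one at both endpoints.
>    - Decrease every $q_v$ by $b_v+\frac16$.
> 3. Give each link a weight equal to the number of times it was proposed. Visit each $v$, and reduce the incident weights just enough that their sum is at most $L(b_v+\frac13)$.
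> 4. Divide the weights by $L$ and round them to a graph $G_t$ by Lemma C.1. Output $G_t$.
> 5. Update learner $(\ell,u)$ with the rewards $r_t(e)-\pi_t^\ell(e)$.

The prices seen by a learner depend only on learners that precede it. Each learner therefore faces an oblivious sequence.

**Theorem 3.4.** *For every integer $1\le s\le n$, SCOUT uses one spare terminal, stores $\tilde O(s)$ bits per satellite, and reads $\tilde O(s)$ rewards per satellite per round. Against every comparator, without knowing its path length $P$,*

$$\mathbb E\,\mathrm{Regret}_T=\tilde O\Big(n\sqrt{(n+P)T/s}\Big).$$

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $D\ge1$, $n\ge10D$, $1\le S\le n^2$ and $P\ge0$. Consider any learner with $S$ bits of memory that outputs graphs of maximum degree at most $D$. There are rewards, and a comparator consisting of matchings with path length at most $P$, for which*

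$$\mathbb E\,\mathrm{Regret}_T\ge c\min\Big\{nT,\ n^{3/2}\sqrt{(n+P)T/S}\Big\}.$$

The proofs are in Appendices C and D. Regret is always $O(nT)$, so taking $s\approx S/(n\,\mathrm{polylog}(nT))$ gives the trade-off stated in the abstract.

### 3.4 Matroids, connectivity and exact caps

Connectivity cannot be divided among satellites in the same way, so we prove a more general result. Let a matroid of rank $k\ge1$ have $N$ elements. Let $D_1,\dots,D_h$ be sets of elements with integer caps $1\le b_v\le d$. A base $C$ is *feasible* if $|C\cap D_v|\le b_v$ for all $v$. We assume that one feasible base $C_0$ is given.

**Theorem 3.6.** *Fix $d$ and $\gamma\in(0,1]$. For oblivious rewards in $[-1,1]$, there is a learner that uses $\tilde O(k)$ bits and reads $\tilde O(k)$ rewards per round. It outputs points $x_t$ of the base polytope with $x_t(D_v)\le b_v+\gamma$ for all $v$. For every feasible base $C$,*

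$$\mathbb E\sum_t\big(r_t(C)-r_t\cdot x_t\big)=\tilde O\Big(k\min\big\{N\sqrt T,\ N^{1/3}T^{2/3}\big\}\Big).$$

*The number $h$ of constraints enters only through logarithms.*

When $h=0$, sampling a base with mean $x_t$ gives a no-regret learner for any matroid, with no slack.

**Corollary 3.7.** *Let $\mathcal R=\min\{n^3\sqrt T,\ n^{5/3}T^{2/3}\}$. In the model of Section 3.1, each of the following is achievable with $\tilde O(n)$ bits.*

1. *Suppose some connected graph respects the caps. The learner uses two spare terminals, every $G_t$ is connected, and the expected static regret against connected graphs respecting the caps is $\tilde O(\mathcal R)$.*
2. *Fix $\varepsilon>0$. The learner uses no spare terminal, and its expected static regret is at most $\varepsilon nT+\tilde O(\mathcal R)$.*

The proofs are in Appendices E and F.

**Limitations.** We do not know whether the term $\varepsilon nT$ in part 2 can be removed while keeping polynomial dependence on $n$. The bounds of Section 3.4 are not claimed to be optimal. We do not bound running time, communication, or scratch space within a round. The logarithmic factors are large, and we report no experiments.

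## Conclusions

Quadratic memory is not necessary for learning a bounded-degree topology against oblivious additive rewards. With one spare terminal, reducing memory from quadratic to near-linear costs a factor of about $\sqrt n$ in the regret bound, and this is unavoidable. With two, the network can also be kept connected. The main remaining question is whether exact caps allow regret $\mathrm{poly}(n)\sqrt T$ in near-linear memory.

## A Proof of Lemma 3.1

Let $\mathcal T_j$ be the set of steps in which slot $j$ takes part, and let $\mathcal T_J=\emptyset$. Slot $j$ is refilled exactly at the steps of $\mathcal T_j\setminus\mathcal T_{j+1}$, and these sets partition the steps. The set $\mathcal T_j$ depends only on the coins of slots below $j$.

**Rent is paid from gains.** Suppose a batch in slot $j$ takes part in $a+1$ steps. Exactly $a$ of them lie in $\mathcal T_{j+1}$. Some member survived the first $a$ steps, so it gained at least $\rho_ja$ in them. Summing over batches gives $\rho_j|\mathcal T_{j+1}|\le\Gamma$. Since $\rho_0|\mathcal T_0|=1$ and rents double,

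$$\sum_j\rho_j|\mathcal T_j|\le1+2J\Gamma. \tag{1}$$

**Exceptional steps.** Call $\tau\in\mathcal T_j$ *safe for $e$* in slot $j$ if

$$\sum_{\tau'\in\mathcal T_j\cap[\tau,\tau'']}\big(g_{\tau'}(e)-\rho_j\big)>0$$

for every $\tau''\ge\tau$ in the same interval as $\tau$. Let $X_j$ be the set of steps at which slot $j$ is refilled and which are safe for some item. Put $X=\bigcup_jX_j$.

Condition on the slots below $j$, which fixes the safe steps. At each step of $X_j$, given the past, an item for which the step is safe is drawn with probability at least $s/N$. If that happens, the slot is not refilled again in the interval. So the number of steps of $X_j$ in one interval is stochastically dominated by a geometric variable of mean $N/s$. Both bounds on $|X|$ follow.

**The remaining steps.** Fix a slot $j$, an interval and an item $e$. The first step that is not safe for $e$ starts a run of consecutive steps of $\mathcal T_j$, inside the interval, on which $e$ has average gain at most $\rho_j$. Repeat from the first unsafe step after that run. These disjoint runs cover all unsafe steps.

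Gains are nonnegative. So $e$ gains, on unsafe steps, at most $\rho_j$ times the number of steps of $\mathcal T_j$ in the interval. Every $\tau\notin X$ is unsafe for $e_\tau$ in the slot refilled at $\tau$. Summing over intervals and slots and applying (1) proves the lemma. ∎

## B Learning experts and small sets

### Proof of Lemma 3.2

Pad the horizon so that $T$ is a power of two. Round rewards to multiples of $1/T$, which changes the regret by at most $2$ and lets us store sums exactly.

Start with a learner that always plays expert 1. We describe a *layer* that improves a given baseline learner. Condition on the baseline's coins, and let $a_t$ be its reward in round $t$.

**The layer.** Draw $j$ uniformly from $\{0,\dots,\log_2T\}$, once. Split the horizon into blocks of length $B=2^j$. For a block $\tau$, let $W_\tau(e)$ be the sum of $r_t(e)-a_t$ over the block. Run a watchlist with batch size $s$, one step per block, and gains

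$$g_\tau(e)=\big\lfloor(W_\tau(e)-\sigma_B)_+\big\rfloor,\qquad \sigma_B=\sqrt B\,\big(1+4\log(4NT)\big).$$

Within a block, give the baseline weight $1$. Let $\eta=1/(4\sqrt B)$. After $i$ rounds of the block, give $e\in H_\tau$ the weight

$$\frac1{4NT}\exp\Big(\eta\sum\big(r_t(e)-a_t\big)-4\eta^2i\Big),$$

where the sum is over those rounds. Play in proportion to the weights. The layer stores $\tilde O(s)$ bits and reads $\tilde O(s)$ rewards per round.

Let $\Delta_t$ be its expected reward given $H_\tau$, minus $a_t$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, the total weight is multiplied by at most $1+\eta\Delta_t\le e^{\eta\Delta_t}$ in round $t$. The total starts at no more than $1+1/(4T)$, and ends at least as large as each individual weight. Taking logarithms gives

$$\sum_{t\in\tau}\Delta_t\ge\max_{e\in H_\tau}g_\tau(e)-\sqrt B/T.$$

So at scale $j$ the layer improves on the baseline by at least $\mathbb E\Gamma_j-1$ in expectation, where $\Gamma_j$ is the quantity in Lemma 3.1.

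**Large regret is visible at some scale.** Fix a comparator with $m$ pieces, and let $Z$ be the baseline's regret against it. For the analysis, run the watchlists at all scales. Let $J=O(\log T)$ bound their numbers of slots.

Apply Lemma 3.1 with $e_\tau$ equal to the comparator at the start of block $\tau$. Let $X_j$ be the exceptional blocks at scale $j$, together with the blocks inside which the comparator changes. Then $\mathbb E|X_j|\le2mJN/s$.

Start from the whole horizon, and halve a block of scale $j\ge1$ whenever it belongs to $X_j$. This produces a partition of the horizon.

- A part of scale $j$ outside $X_j$ contributes at most $g_\tau(e_\tau)+\sigma_{2^j}+1$ to $Z$.
- Below the top scale, there are at most $\min\{2|X_{j+1}|,T/2^j\}\le\sqrt{2|X_{j+1}|T/2^j}$ parts of scale $j$. At the top there is at most one.
- The remaining parts are single rounds in $X_0$. They contribute at most $2|X_0|\le2\sqrt{|X_0|T}$.

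Lemma 3.1 and Jensen's inequality now give

$$Z\le2J\sum_j\mathbb E\Gamma_j+R,\qquad R=\tilde O\big(\sqrt{mNT/s}\big),$$

where $R$ does not depend on the baseline.

Put $K=2J(1+\log_2T)$. The layer has expected regret at most $Z-(Z-R)/K+1$. Averaging over the baseline, the expected regret minus $R+K$ contracts by the factor $1-1/K$ with each layer. After $\lceil K\log(2T)\rceil$ independent layers, the expected regret is at most $R+K+1$. ∎

### Proof of Lemma 3.3

Label the items by integers in $[n]$, and pad $T$ to a power of two. Consider the first $\lceil d^2\log_2n\rceil$ primes. Their product is at least $n^{d^2}$, which exceeds the product of the pairwise differences of any $d$ labels. So every set of at most $d$ items has distinct residues modulo one of these primes.

For each such prime, each nonempty residue class and each scale $j$, run Lemma 3.2 on that class, restarting every $2^j$ rounds. Use batch size $s$, or the class size if smaller.

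A *meta-expert* consists of a prime, a scale and at most $d$ residue classes. It plays the items chosen by the corresponding learners, which are distinct. There are $\tilde O(1)$ meta-experts. Choose among them by Lemma 3.2, with batch size equal to their number. Rewards are rescaled by constants throughout.

Split the $m$ pieces of the comparator into $m'=O(m\log T)$ dyadic intervals. On each interval $I$, take the meta-expert of scale $\log_2|I|$ whose classes separate and contain the comparator's items. Its expected regret on $I$ is $\tilde O(\sqrt{n|I|/s})$. By Cauchy–Schwarz, these terms sum to $\tilde O(\sqrt{m'nT/s})$.

Given the class learners' coins, the meta-experts' rewards are fixed. So the master loses only $\tilde O(\sqrt{m'T})$ to this sequence of meta-experts. ∎

## C Proof of Theorem 3.4

**Lemma C.1.** *Suppose link weights $x_e\in[0,1]$ sum to at most $b_v+\frac13$ at each $v$. There is a random graph $G$ with $\Pr(e\in G)=x_e$ and, always, $\deg_G(v)\le b_v+1$.*

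*Proof.* Call $v$ *critical* if at least $b_v+2$ incident links have positive weight. We only change fractional weights, so a noncritical vertex stays noncritical. We keep the sum at each critical vertex fixed. Such a vertex has at most $b_v$ links of weight one, and hence at least two fractional links.

If fractional links outnumber critical vertices, some nonzero direction on the fractional links preserves all critical sums. Move along it or against it until a weight becomes integral, with probabilities that preserve the mean. Repeat while possible.

If fractional links remain, double counting shows that they form disjoint cycles on critical vertices. Each of these vertices has exactly $b_v$ links of weight one, so every fractional weight is at most $\frac13$. Properly color the cycle edges with three colors and pick a color uniformly. Keep each edge $e$ of that color with probability $3x_e$, and drop the other fractional edges. This preserves the mean and adds at most one link at each vertex. ∎

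*Proof of the theorem.* The memory and measurement bounds follow from $L=O(\log T)$. The degree bound follows from Lemma C.1.

The function $\varphi$ is convex, and for $a\ge0$ it satisfies

$$0<\varphi'<1,\qquad \varphi'(q+a)\le e^{\beta a}\varphi'(q),\qquad \varphi(q)\ge(q-L/6)_+ .$$

Fix a round and omit $t$. Let $Y^\ell$ be the links proposed in pass $\ell$. Let $\Phi_\ell=\sum_v\varphi(q_v)$ after that pass, and let $\bar q_v$ be the value just before the pass's final decrease.

One proposal raises any $q_v$ by at most $d$. So the proposals raise the potential by at most $\pi^\ell(Y^\ell)$. The final decrease lowers it by at least

$$\sum_v\big(b_v+\tfrac16\big)\varphi'(\bar q_v-d-1)\ \ge\ \sum_vb_v\,\varphi'(\bar q_v+d)\ \ge\ \pi^\ell(G^*).$$

The first inequality uses $e^{\beta(2d+1)}=1+\frac1{6d}$. The second uses $\deg_{G^*}(v)\le b_v$ and the fact that $q_v\le\bar q_v$ during the pass. Hence

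$$\Phi_\ell-\Phi_{\ell-1}\le\pi^\ell(Y^\ell)-\pi^\ell(G^*).$$

Before step 3, the excess weight at $v$ is $(q_v-L/6)_+$. So step 3 removes total weight at most $\Phi_L$, and loses at most that much reward. Let $x$ be the vector rounded in step 4, and put $\tilde r^\ell=r-\pi^\ell$. Summing over passes gives

$$r(G^*)-r\cdot x\le\frac{\Phi_0}L+\frac1L\sum_\ell\big(\tilde r^\ell(G^*)-\tilde r^\ell(Y^\ell)\big).$$

Here $\Phi_0/L\le n/(\beta LT)\le n/T$.

Now sum over rounds and split the links by owner. The comparator's links owned by $u$ form a sequence of sets of size at most $d$. It has $m_u$ pieces, where $\sum_um_u\le n+P$. Given the coins of all preceding learners, the rewards of learner $(\ell,u)$ are fixed and lie in $[-3,1]$. Lemma 3.3 and Cauchy–Schwarz give

$$\mathbb E\,\mathrm{Regret}_T\le n+\sum_u\tilde O\big(\sqrt{m_unT/s}\big)=\tilde O\big(n\sqrt{(n+P)T/s}\big).\qquad∎$$

## D Proof of Theorem 3.5

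Take $m=\lfloor n/2\rfloor\ge5D$ row satellites and $m$ column satellites. Pairs that do not join a row to a column have reward zero.

**One phase of length $T'$.** Independently for each row $u$, let $\theta_u=0$ with probability $\frac12$, and otherwise let $\theta_u$ be a uniformly random column. Given $\theta$, the rewards $r_t(uv)\in\{-1,1\}$ are independent with mean $\delta\,\mathbf 1[\theta_u=v]$, where

$$\delta=\min\Big\{\frac12,\ \frac m{8\sqrt{ST'}}\Big\}.$$

Match each selected column to one row that selected it. This matching has expected size at least $(1-e^{-1/2})m\ge0.39m$.

Fix the learner's coins and its state at the start of the phase. Let $\Pi=(\Pi_1,\dots,\Pi_{T'})$ be its subsequent states, which determine its outputs. Fix $\theta$. For a row with $\theta_u=0$, put

$$\mu_{t,uv}=\mathbb E_\theta\big[r_t(uv)\mid\Pi_{\le t}\big].$$

Changing $\theta_u$ to $v$ multiplies the conditional probability of $\Pi_t$ given $\Pi_{<t}$ by $1+\delta\mu_{t,uv}$. Let $\mathrm{KL}_{uv}$ be the relative entropy of the original law of $\Pi$ with respect to the changed one.

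We have $\mathbb E_\theta\mu_{t,uv}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. The chain rule and Pinsker's inequality therefore give

$$\mathrm{KL}_{uv}\le\delta^2\sum_t\mathbb E_\theta\mu_{t,uv}^2\le2\delta^2\sum_tI_\theta\big(r_t(uv);\Pi_t\mid\Pi_{<t}\big).$$

The coordinates of $r_t$ are independent of each other and of $\Pi_{<t}$. So for each $t$, these informations sum to at most $H(\Pi_t)\le S$. Averaging over $\theta$ and using $\Pr(\theta_u=0)=\frac12$,

$$\sum_{u,v}\mathbb E[\mathrm{KL}_{uv}\mid\theta_u=0]\le4\delta^2ST'.$$

By Pinsker's inequality and Cauchy–Schwarz, in every round

$$\sum_{u,v}\Pr(uv\in G_t\mid\theta_u=v)\le\sum_{u,v}\Pr(uv\in G_t\mid\theta_u=0)+m\delta\sqrt{2ST'}\le mD+m\delta\sqrt{2ST'}.$$

The learner's expected reward in that round is $\delta/(2m)$ times the left side. This is at most $\delta\big(D/2+\delta\sqrt{ST'/2}\big)\le0.19\,m\delta$. The expected regret in the phase is thus at least $m\delta T'/5$.

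**Several phases.** Use $p=\min\{T,1+\lfloor P/n\rfloor\}$ independent phases of length $T'=\lfloor T/p\rfloor$, followed by zero rewards. The path length is at most $(p-1)n\le P$. The expected regret is

$$\Omega\big(\min\{nT,\ n^2\sqrt{pT/S}\}\big).$$

If $p=T$, this is $\Omega(nT)$ because $S\le n^2$. Otherwise $p\ge(n+P)/(2n)$. By averaging, some fixed rewards and comparator attain the claimed bound. ∎

## E Proof of Theorem 3.6

For a set $H$ of elements, let $\mathcal B(H)$ be the convex hull of the bases contained in $H\cup C_0$. Let $\mathcal Q(H)$ be its subset on which $x(D_v)\le b_v+\gamma$ for all $v$. Write $\mathcal Q$ when $H$ is the whole ground set.

Under hard caps, several new elements may be needed before any improvement is possible. We first construct a value function under which single elements make progress.

Choose $\beta\ge8/\gamma$, of logarithmic size, such that $h(2d\beta+1)e^{-\beta\gamma/4}\le1$ and $e^{\beta\gamma/2}\ge2kT+1$. Put $\lambda=\gamma/(24d\beta)$. For $\|w\|_\infty\le T$, define

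$$F(w,H)=\max_{x\in\mathcal B(H)}\Big(w\cdot x-\sum_vp_v(x)\Big),\qquad p_v(x)=e^{\beta(x(D_v)-b_v-\gamma/2)}.$$

This is nondecreasing in $H$ and depends only on the entries of $w$ in $H\cup C_0$.

**Lemma E.1.** *We have $-kT-1\le F(w,H)\le\max_{x\in\mathcal Q(H)}w\cdot x$. For every feasible base $C$,*

$$\sum_{e\in C}\big(F(w,H+e)-F(w,H)\big)\ge\lambda\big(w(C)-F(w,H)-1\big).$$

*Proof.* The penalty at $C_0$ is at most $1$, which gives the lower bound. It follows that a maximizer $x$ has penalty at most $2kT+1$. Hence $x\in\mathcal Q(H)$, which gives the upper bound.

Write $x$ as the mean of a random base $Y\subseteq H\cup C_0$. By Brualdi's exchange theorem [15], there is a bijection $f_Y:C\to Y$, equal to the identity on $C\cap Y$, such that each $Y-f_Y(e)+e$ is a base. Let $z^e$ be the distribution of $f_Y(e)$. Then $\sum_{e\in C}z^e=x$, and

$$x^e=x+\lambda(\mathbf 1_e-z^e)\in\mathcal B(H+e).$$

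Use $e^u\le1+u+u^2$ for $|u|\le1$, and $(a-z)^2\le a+z$ for $a,z\in[0,1]$. This gives

$$\sum_{e\in C}\big(p_v(x^e)-p_v(x)\big)\le\beta\lambda\,p_v(x)\big[(1+\beta\lambda)b_v-(1-\beta\lambda)x(D_v)\big].$$

If $x(D_v)\ge b_v+\gamma/4$, the bracket is at most $-\gamma/8$, so the right side is at most $-\lambda p_v(x)$. Otherwise $p_v(x)\le e^{-\beta\gamma/4}$ and the bracket is at most $2d$. The right side is then at most $-\lambda p_v(x)+\lambda(2d\beta+1)e^{-\beta\gamma/4}$.

So the penalty changes sum to at most $\lambda-\lambda\sum_vp_v(x)$. The changes in the linear term sum to $\lambda(w(C)-w\cdot x)$. Subtracting proves the claim. ∎

Next we compress large deficits, so that an exceptional watchlist step costs little. Let $R\ge1$ and $\nu=1+\log(4kT)$. Define

$$\psi(z)=\begin{cases}\min\{z,R\},&z\ge-R,\\ -R\big(1+\log(|z|/R)\big),&z<-R.\end{cases}$$

This function is nondecreasing, and $\psi(z)\le\max\{z,0\}$. On $(-\infty,R]$ it is convex and satisfies $\psi(z)\ge z$. For $z\ge-4kT$ its values lie in $[-\nu R,R]$.

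**Lemma E.2.** *Let $z\ge-4kT$ and $y\le R$. If numbers $\Delta_e\ge0$ satisfy $\sum_e\Delta_e\ge\lambda(y-z)$, then*

$$\sum_e\big(\psi(z+\Delta_e)-\psi(z)\big)\ge\lambda'\big(y-\psi(z)\big),\qquad\lambda'=\frac\lambda{4\nu}.$$

*Proof.* The claim is immediate if $y\le\psi(z)$ or if some $z+\Delta_e\ge R$. Otherwise, by convexity, the left side is at least $\lambda\psi'(z)(y-z)$.

If $z\ge-2\nu R$, then $\psi'(z)\ge1/(2\nu)$ and $y-z\ge y-\psi(z)$, which suffices. If $z<-2\nu R$, then $y>-\nu R>z/2$. In that case $\psi'(z)(y-z)\ge R/2$, while $y-\psi(z)\le2\nu R$. ∎

From now on, rewards are rounded to multiples of $1/T$. This costs at most $2k$ in regret.

**Lemma E.3.** *There is $\kappa=\tilde O(1)$, with $\kappa\ge 1$, for which the following holds. Split an interval of the horizon into $Q$ nonempty blocks of length at most $B\le T$, and let $1\le R\le2kB$. Given a baseline learner playing in $\mathcal Q$, there is a new learner playing in $\mathcal Q$ that uses $\tilde O(k)$ additional bits and readings per round. With probability at least $1-T^{-2}$, it has regret at most*

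$$\kappa\big(NR+kQ\sqrt B\big)$$

*against every feasible base against which the baseline has regret at most $R$ in each block.*

*Proof.* Condition on the baseline. Let $w_\tau$ be the sum of the reward vectors in block $\tau$. Let $A_\tau$ be the baseline's reward in that block, accumulated to precision $1/T$ per round and hence correct to within $1$. Put

$$\Psi_\tau(H)=\psi\big(F(w_\tau,H)-A_\tau\big).$$

**The learner.** Run $K$ independent watchlists with batch size one and one step per block. Let $H^i_\tau$ be the union of the outputs of the first $i$, with $H^0_\tau=\emptyset$. Watchlist $i$ receives the gains

$$g^i_\tau(e)=\big\lfloor\Psi_\tau(H^{i-1}_\tau+e)-\Psi_\tau(H^{i-1}_\tau)\big\rfloor\in[0,2\nu R].$$

These gains do not depend on its own coins. Those that it reads are computable from $A_\tau$ and the block sums on $H^K_\tau\cup C_0$. Take $K=\lceil(2Jk/\lambda')\log(2\nu RQ)\rceil=\tilde O(k)$.

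Within block $\tau$, run Follow the Regularized Leader on $\mathcal Q(H_\tau^K)$ with regularizer $\frac{\sqrt B}2\|x\|^2$. Its regret is $O(|H^K_\tau\cup C_0|\sqrt B)$. Mix its play with the baseline's by two-expert exponential weights, which has regret $O(k\sqrt B)$. Both bounds are standard [16]. Both algorithms store only cumulative rewards, for which precision $1/T$ per round suffices. The reward in the block is therefore at least

$$\max\{A_\tau,F(w_\tau,H^K_\tau)\}-\tilde O(k\sqrt B)\ \ge\ A_\tau+\Psi_\tau(H_\tau^K)-\tilde O(k\sqrt B). \tag{2}$$

**The analysis.** By Lemma 3.1, with probability at least $1-T^{-2}$, all $K$ exceptional sets have size at most $p=\tilde O(N)$. Assume this event. Let $C$ be as in the statement, and put

$$y_\tau=w_\tau(C)-A_\tau-1\le R,\qquad Z_i=\sum_\tau\big(y_\tau-\Psi_\tau(H^i_\tau)\big).$$

Each summand is at most $2\nu R$. Lemmas E.1 and E.2 give

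$$\sum_{e\in C}g^i_\tau(e)\ge\lambda'\big(y_\tau-\Psi_\tau(H_\tau^{i-1})\big)-k.$$

Sum over the nonexceptional blocks of watchlist $i$, and apply Lemma 3.1 to each $e\in C$. Monotonicity of $\Psi_\tau$ gives $\Gamma_i\le Z_{i-1}-Z_i$. Hence

$$\lambda'(Z_{i-1}-2\nu Rp)-kQ\le k\big(1+2J(Z_{i-1}-Z_i)\big).$$

With $Z^*=2\nu Rp+k(Q+1)/\lambda'$, this rearranges to

$$Z_i-Z^*\le\Big(1-\frac{\lambda'}{2Jk}\Big)(Z_{i-1}-Z^*).$$

Since $Z_0\le2\nu RQ$, we get $Z_K\le Z^*+1$. By (2), the regret is at most $Z_K+Q+\tilde O(kQ\sqrt B)$, as required. ∎

*Proof of the theorem.* Put $Q=\lceil8\kappa^2N^2\rceil$ and $\rho=2\kappa k\sqrt{2Q}=\tilde O(kN)$. We define a learner recursively for an interval of length $T'$, and show that its regret is at most $\rho\sqrt{T'}$ unless an application of Lemma E.3 fails.

If $T'\le Q$, play $C_0$. The regret is at most $2kT'\le\rho\sqrt{T'}$.

Otherwise, split the interval into $Q$ nonempty blocks of length at most $B=\lceil T'/Q\rceil\le2T'/Q$. Apply Lemma E.3 with a fresh recursive learner as the baseline in each block, and with $R=\min\{\rho\sqrt B,2kB\}$. The regret is at most

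$$\kappa N\rho\sqrt{2T'/Q}+\kappa k\sqrt{2QT'}\le\rho\sqrt{T'}.$$

The recursion has depth $O(\log T)$ and one active instance per depth, so it uses $\tilde O(k)$ bits and readings. It applies Lemma E.3 at most $T$ times. Failures thus have total probability at most $1/T$, and add at most $2k$ to the expected regret.

The other bound is trivial if $T<N$. Otherwise, apply Lemma E.3 once, with baseline $C_0$, $B=\lceil(T/N)^{2/3}\rceil$, $Q=\lceil T/B\rceil$ and $R=2kB$. This gives $\tilde O(kN^{1/3}T^{2/3})$. Use whichever learner has the smaller bound. ∎

## F Proof of Corollary 3.7

Let $k=dn$. The ground set consists of all links and $k$ dummy elements of reward zero, so $N=O(n^2)$.

**Part 1.** Take as bases the $k$-element sets whose links form a connected spanning graph. They define a matroid: the elongation to rank $k$ of the graphic matroid, with the dummies as loops. Let $D_v$ be the links at $v$, and apply Theorem 3.6 with $\gamma=1$.

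It remains to round a point $x$ with $x(D_v)\le b_v+1$ to a random base with mean $x$ and degrees at most $b_v+2$. We randomize the argument of [13].

Call $v$ critical if at least $b_v+3$ incident links have positive weight. We keep the sums at critical vertices fixed. Let $W\neq\emptyset$ be the set of fractional elements. A critical vertex has $\sum_{e\in D_v\cap W}(1-x_e)\ge2$. So there are at most $|W|-x(W)$ critical vertices, with equality only if each element of $W$ has two critical endpoints.

By uncrossing, the tight rank constraints at $x$ are spanned by a chain that includes the ground set [15]. This chain partitions $W$ into parts with positive integer sums, so there are at most $x(W)$ parts.

Fixing the part sums and the critical sums therefore imposes at most $|W|$ equations on $W$. If there are exactly $|W|$, they are dependent, because the critical equations add up to twice the sum of the part equations. So some nonzero direction preserves them all.

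Move along or against this direction to the boundary of the current face of the base polytope, with probabilities that preserve the mean. The dimension of the face drops, and the support does not grow. Repeating gives a base. That base has no critical vertex, since a critical vertex has sum at most $b_v+1$.

**Part 2.** We may assume $\varepsilon<1$. Put $\gamma=\varepsilon/(2d)$. The convex hull of graphs respecting the caps is the simple $b$-matching polytope [15, Chapter 33]. It is given by $0\le x\le1$, the degree constraints, and

$$x(E[W])+x(Y)\le\Big\lfloor\frac{b(W)+|Y|}2\Big\rfloor$$

for every vertex set $W$ and every set $Y$ of links leaving $W$. Here $E[W]$ denotes the links inside $W$.

Apply Theorem 3.6 to the uniform matroid of rank $k$, with $C_0$ the set of dummies. Impose the degree constraints and the displayed constraints with $2\le b(W)+|Y|\le1/\gamma$. Those with $b(W)+|Y|\le1$ are vacuous. There are $n^{O(1/\gamma)}$ imposed constraints, with positive caps bounded by a constant. Each is violated by a factor of at most $1+\gamma$.

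For an omitted constraint with $a=b(W)+|Y|>1/\gamma$, the relaxed degree constraints and $x\le1$ bound the left side by $(1+\gamma)a/2$. The right side is at least $(1-\gamma)a/2$.

Hence the link coordinates of $\frac{1-\gamma}{1+\gamma}x_t$ lie in the polytope, and we can sample a graph with that mean. The scaling loses at most $2\gamma k=\varepsilon n$ per round. ∎
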